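# The exact range of convex duality for metric extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gallouët, Natale and Todeschi showed that metric extrapolation in the Wasserstein space over $\mathbb R^n$ is equivalent to a convex problem on potentials and to a weak optimal transport problem. For a general class of transport costs, we give a necessary and sufficient condition for this equivalence. On a proper non-branching geodesic space it holds exactly up to a critical time, which is also the threshold for uniqueness. This time is infinite if and only if the space has nonnegative cross-curvature, and it exceeds one on every closed Riemannian manifold. We also show that, on a closed manifold, the formulation by strongly convex Brenier potentials survives if and only if Loeper's property holds.

## 1. Introduction

Let $(X,d)$ be a geodesic space and $t>1$. If a minimizing geodesic defined on $[0,t]$ visits $x$ at time $0$ and $y$ at time $1$, then its endpoint minimizes $z\mapsto b(y,z)-c(x,z)$, where
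$$
b(y,z)=\frac{d^2(y,z)}{2(t-1)},\qquad c(x,z)=\frac{d^2(x,z)}{2t}. \tag{1.1}
$$
This minimization still makes sense when there is no such geodesic, and its solutions are called *metric extrapolations*. For probability measures $\nu_0,\nu_1$ on $X$ it becomes
$$
\inf_\mu\mathcal F(\mu),\qquad \mathcal F(\mu):=\mathcal T_b(\nu_1,\mu)-\mathcal T_c(\nu_0,\mu), \tag{$\mathcal P$}
$$
where $\mathcal T_c(\nu,\mu)$ is the minimum of $\int c\,d\gamma$ over the set $\Gamma(\nu,\mu)$ of couplings.

For $X=\mathbb R^n$, the main results of Gallouët, Natale and Todeschi [8, Theorems 2.6 and 3.3] give two convex formulations of this nonconvex problem. They ask whether these extend to other costs, and suggest nonnegative cross-curvature as a hypothesis [8, Remark 3.4]. We answer this question with an exact criterion. We allow general costs $b,c$, refer to (1.1) as the quadratic case, and write
$$
L(x,y,z):=b(y,z)-c(x,z).
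$$

### 1.1. Toland's duality

For a function $\phi$ on $X$, set
$$
\phi^\sharp(z):=\sup_x\{\phi(x)-c(x,z)\},\qquad S\phi(y):=\inf_z\{\phi^\sharp(z)+b(y,z)\}.
$$
The Toland dual of $(\mathcal P)$ is
$$
\inf_\phi\mathcal J(\phi),\qquad \mathcal J(\phi):=\int S\phi\,d\nu_1-\int\phi\,d\nu_0. \tag{$\mathcal P^*$}
$$
We use the label of a problem also for its value. The equality $(\mathcal P)=(\mathcal P^*)$ needs only growth assumptions, but $\mathcal J$ need not be convex.

### 1.2. Weak optimal transport formulation

Disintegrate a coupling as $d\pi(x,y)=d\pi_y(x)\,d\nu_1(y)$. The counterpart of the barycentric problem of [8] is
$$
\sup_{\pi\in\Gamma(\nu_0,\nu_1)}\int G(y,\pi_y)\,d\nu_1(y),\qquad G(y,m):=\min_z\int L(x,y,z)\,dm(x). \tag{$\mathcal B$}
$$
This is always a concave maximization, but its value may be smaller than $(\mathcal P)$. Consider the following condition.

**(C)** For all $y,z_0,z_1\in X$ and $s\in[0,1]$ there is $z_s\in X$ such that
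$$
L(x,y,z_s)\le(1-s)L(x,y,z_0)+sL(x,y,z_1)\qquad\text{for every }x\in X .
$$

Our main result, Theorem 3.4, concerns costs whose optimal trajectories do not branch. It states that
$$
(\mathcal P)=(\mathcal B)\text{ for all data}\iff \mathcal J\text{ is convex for all data}\iff\text{(C)}.
$$
The difficult part is the necessity of (C). It cannot be tested with a Dirac mass $\nu_1$, for which there is never a gap. We show instead that, when (C) fails, *every* $\nu_1$ of full support has a gap against some finitely supported $\nu_0$.

### 1.3. The critical time

In the quadratic case, (C) holds exactly when $t\le t_*$, for a number $t_*\in[1,\infty]$ depending only on $X$ (Section 4). For $t<t_*$ the extrapolation is unique and is the image of $\nu_1$ under a map. For $t>t_*$ uniqueness fails for some data. Moreover, $t_*=\infty$ if and only if $X$ has nonnegative cross-curvature.

For a fixed $t$, however, no sign condition on the curvature is necessary. On any closed Riemannian manifold of diameter $D$ with sectional curvatures in $[-k^2,K^2]$, where $k,K>0$, we prove
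$$
1-\frac1{t_*}\ \ge\ \frac1{KD}\arctan\Big(\frac Kk\tanh(kD)\Big)>0, \tag{1.2}
$$
and the extrapolation map is Lipschitz for all $t<t_*$ (Theorem 5.3). For closed hyperbolic manifolds this bound is sharp up to a factor of two.

In [8], the dual problem is written in a special form involving strongly convex Brenier potentials. On a closed manifold this form is exact for one $t>1$, or for all $t>1$, if and only if Loeper's property holds (Theorem 5.4). The two Euclidean formulations therefore have different ranges of validity.

### 1.4. Related works

Metric extrapolation was introduced in [7], following [17], to discretize gradient flows. Toland duality was applied to differences of transport costs by Carlier [2]. Weak transport was introduced in [12], and the Euclidean barycentric problem was analyzed in [10]. The extension of [10] to CAT($\kappa$) spaces in [11] concerns projections in convex order and uses a different weak cost.

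The closest works are [9] and [13]. The first extends the duality of [8] to several negative weights, for the Euclidean quadratic cost; existence and uniqueness in that setting are due to [19]. In the second, Jacobs and Zhou treat smooth costs on open subsets of $\mathbb R^n$. They prove existence and study a saddle point formulation. For one positive weight, they obtain uniqueness from a convex interpolation hypothesis of the same nature as (C). To our knowledge, the necessity of such a hypothesis, the critical time, and the exactness of $(\mathcal B)$ on curved spaces are new.

We use the synthetic notion of nonnegative cross-curvature of Léger, Todeschi and Vialard [15]. The equivalence of (C) with convexity of $\mathcal J$ is in the spirit of [5] and [15, Section 2.6]. In the quadratic case $S$ is a Lasry–Lions operator, whose regularizing effect on manifolds is known for small parameters [1]. Hessian comparison was used for centers of mass with signed weights in [3], for data in a convex ball.

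For Loeper's property and its relation to continuity of optimal maps, see [16, 6]. The preprint [18], which we do not use, derives it from the weak Ma–Trudinger–Wang condition.

### 1.5. Structure of the paper

Section 2 adapts existence and Toland duality to our setting. Section 3 proves the main theorem. Section 4 introduces the critical time, Section 5 treats closed manifolds, and Section 6 works out examples.

## 2. Main properties and Toland duality

Throughout, $(X,d)$ is a proper metric space, $o\in X$, $p\ge1$ and $\omega:=1+d(o,\cdot)^p$. The measures $\nu_0,\nu_1,\mu$ belong to $\mathcal P_p(X)$, the set of probability measures integrating $\omega$. We always assume the following growth condition.

**(A1)** The costs $b,c$ are continuous and nonnegative, and there are $\alpha,A>0$ such that
$$
b(x,z)+c(x,z)\le A(\omega(x)+\omega(z)),\qquad L(x,y,z)\ge\alpha\,\omega(z)-A(\omega(x)+\omega(y)).
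$$

The next assumption is used only where it is stated.

**(A2)** The space $X$ is connected, and there is $a:X\times X\to\mathbb R$ with $c(x,z)=\min_y\{a(x,y)+b(y,z)\}$. For each $(x,y)$, the resulting inequality
$$
L(x,y,z)\ge-a(x,y) \tag{2.1}
$$
is an equality for at most one $z$.

The quadratic costs satisfy (A1) with $p=2$. If $X$ is geodesic we take $a=d^2/2$. Equality in (2.1) then means that $x,y,z$ are the positions at times $0,1,t$ of a minimizing geodesic. Hence (A2) holds if $X$ is *non-branching*, that is, if minimizing geodesics on $[0,t]$ which agree on a nontrivial interval coincide.

All Borel selections below come from the following fact [14, Theorem 18.18]: a Borel subset of a product of Polish spaces with nonempty compact sections contains the graph of a Borel map.

### 2.1. Existence of solutions

Let $\gamma\in\Gamma(\nu_1,\mu)$ be optimal for $b$. If $\lambda$ is a measure on $X^3$ with $x$-marginal $\nu_0$ and $(y,z)$-marginal $\gamma$, then
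$$
\mathcal F(\mu)\ge\int L\,d\lambda. \tag{2.2}
$$

**Lemma 2.1.** *Problem $(\mathcal P)$ has a solution.*

*Proof.* Take a minimizing sequence $\mu_j$ with $b$-optimal plans $\gamma_j$. By (2.2) and (A1), $\int\omega\,d\mu_j$ is bounded. Along a subsequence, $\gamma_j$ converges weakly to some $\gamma\in\Gamma(\nu_1,\mu)$ with $\mu\in\mathcal P_p(X)$.

By Skorokhod's theorem, realize these plans by random pairs $(Y_j,Z_j)\to(Y,Z)$ almost surely. Enlarging the probability space, choose $U$ with law $\nu_0$ such that $(U,Z)$ is optimal for $c$. Apply Fatou's lemma to $L(U,Y_j,Z_j)+A\omega(U)+A\omega(Y_j)\ge0$. The last two terms have fixed expectation, so (2.2) gives
$$
\liminf_j\mathcal F(\mu_j)\ge\mathbb E\,L(U,Y,Z)\ge\mathcal F(\mu).\qquad\square
$$

By (A1) and comparison with $z=o$, the minimum defining $G(y,m)$ is attained, and all minimizers satisfy
$$
\omega(z)\le C\Big(\omega(y)+\int\omega\,dm\Big). \tag{2.3}
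$$
Thus $G$ is continuous on $X\times\mathcal P_p(X)$, and the integral in $(\mathcal B)$ is finite. As in [8], choosing $d\lambda=d\pi_y(x)\,d\gamma(y,z)$ in (2.2) gives
$$
\mathcal F(\mu)\ge\iint L(x,y,z)\,d\pi_y(x)\,d\gamma(y,z)\ge\int G(y,\pi_y)\,d\nu_1(y). \tag{2.4}
$$
In particular $(\mathcal B)\le(\mathcal P)$.

### 2.2. Dual formulation

The competitors in $(\mathcal P^*)$ are the $\nu_0$-integrable Borel functions $\phi:X\to[-\infty,\infty)$. If $\phi^\sharp\equiv+\infty$, then $\mathcal J(\phi)=+\infty$. Otherwise
$$
\phi^\sharp(z)+b(y,z)=\sup_x\{\phi(x)+L(x,y,z)\}
$$
is lower semicontinuous and bounded below by $\alpha\omega(z)-C_\phi\,\omega(y)$. Hence the infimum $S\phi(y)$ is attained, $S\phi$ is continuous, and $|S\phi|\le C\omega$. There is also a Borel selection $T$ of minimizers, and it satisfies $\omega\circ T\le C\omega$.

We always have $\mathcal T_c(\nu_0,\mu)\ge\int\phi\,d\nu_0-\int\phi^\sharp d\mu$. If equality holds, we call $\phi$ a *Kantorovich potential* for $(\nu_0,\mu)$. Under (A1) such potentials exist [20, Theorem 5.10(iii)].

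**Proposition 2.2.** *We have $(\mathcal P)=(\mathcal P^*)$. Moreover:*

1. *if $\mu$ solves $(\mathcal P)$, every Kantorovich potential for $(\nu_0,\mu)$ solves $(\mathcal P^*)$;*
2. *if $\phi$ solves $(\mathcal P^*)$ and $T$ is as above, then $\mu=T_\#\nu_1$ solves $(\mathcal P)$, the map $T$ is optimal for $b$, and $\phi$ is a Kantorovich potential for $(\nu_0,\mu)$.*

*Proof.* Let $\phi$ be a Kantorovich potential for $(\nu_0,\mu)$. Integrating $S\phi(y)\le\phi^\sharp(z)+b(y,z)$ against a $b$-optimal plan gives $\mathcal J(\phi)\le\mathcal F(\mu)$. Conversely, if $\mathcal J(\phi)<\infty$ and $\mu=T_\#\nu_1$, then
$$
\mathcal F(\mu)\le\int b(y,T(y))\,d\nu_1-\mathcal T_c(\nu_0,\mu)\le\int b(y,T(y))\,d\nu_1+\int\phi^\sharp d\mu-\int\phi\,d\nu_0=\mathcal J(\phi).
$$
The assertions follow from these inequalities and their equality cases. $\square$

We will also use that the replacement
$$
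\phi\ \longmapsto\ \inf_z\{\phi^\sharp(z)+c(\cdot,z)\} \tag{2.5}
$$
does not decrease $\phi$ and leaves $\phi^\sharp$ and $S\phi$ unchanged.

## 3. Weak optimal transport formulation

The Euclidean argument of [8] rests on Strassen's theorem. We replace it by the following result [4, Theorem 2].

**Lemma 3.1 (Fan's theorem).** *Let $\mathcal K$ be a compact convex subset of a Hausdorff topological vector space, let $\mathcal M$ be a nonempty set, and let $\Phi:\mathcal K\times\mathcal M\to\mathbb R$ be affine and continuous in the first variable. Suppose that for all $T_0,T_1\in\mathcal M$ and $s\in[0,1]$ there is $T_s\in\mathcal M$ with $\Phi(\cdot,T_s)\le(1-s)\Phi(\cdot,T_0)+s\Phi(\cdot,T_1)$. Then $\max_{\mathcal K}\inf_{\mathcal M}\Phi=\inf_{\mathcal M}\max_{\mathcal K}\Phi$.*

For the necessity of (C) we work on nonempty finite sets $E\subset X$. We extend $\phi\in\mathbb R^E$ by $-\infty$ and write $\langle\phi,m\rangle=\sum_{x\in E}\phi(x)m(x)$. When $\operatorname{supp}\nu_0=E$, problem $(\mathcal P^*)$ can be restricted to $\mathbb R^E$, since $S$ is monotone. Define
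$$
R\phi(y):=\max_{m\in\mathcal P(E)}\{\langle\phi,m\rangle+G(y,m)\}.
$$
This function is convex in $\phi$ and continuous in $y$. Directly from the definitions,
$$
R\phi\le S\phi,\qquad\text{and}\qquad(\mathcal B)\le\int R\phi\,d\nu_1-\langle\phi,\nu_0\rangle\quad\text{for }\nu_0\in\mathcal P(E). \tag{3.1}
$$

**Lemma 3.2.** *If $\phi\mapsto S\phi(y)$ is convex on $\mathbb R^E$ for every $y$ and every finite $E$, then (C) holds. In particular, (C) holds if $S=R$ on every $\mathbb R^E$.*

*Proof.* Fix $y,z_0,z_1,s$, and let $\phi_i=-L(\cdot,y,z_i)$ on $E$. Then $S\phi_i(y)\le0$, so $S((1-s)\phi_0+s\phi_1)(y)\le0$. Hence the set of points $z_s$ satisfying the inequality in (C) for all $x\in E$ is nonempty. It is compact by (A1). As $E$ varies these sets have the finite intersection property, so they have a common point. $\square$

The key step is that the absence of a gap forces uniqueness of the dual solution.

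**Lemma 3.3.** *Assume (A2). Suppose that $\nu_1$ has full support, $\nu_0$ has finite support $E$, and $(\mathcal P)=(\mathcal B)$ for this pair. Then the solution of $(\mathcal P^*)$ in $\mathbb R^E$ is unique up to an additive constant.*

*Proof.* Let $\phi_0,\phi_1$ be solutions, and put $\beta=\phi_1-\phi_0$ and $\bar\phi=(\phi_0+\phi_1)/2$. We have $R\bar\phi\le(S\phi_0+S\phi_1)/2$. By (3.1) and $(\mathcal B)=(\mathcal P^*)$, the two sides have the same integral. They are continuous, so they agree everywhere. If $m_y$ attains $R\bar\phi(y)$, it follows that
$$
S\phi_i(y)=\langle\phi_i,m_y\rangle+G(y,m_y)\qquad\text{for }i=0,1\text{ and every }y\in X. \tag{3.2}
$$

Fix $z\in X$, and let $I\subset E$ be the set of points attaining $\phi_0^\sharp(z)$. Choose $x\in I$ maximizing $\beta$ over $I$, and then choose $y$ with $L(x,y,z)=-a(x,y)$. By (2.1),
$$
S\phi_0(y)\ge\phi_0(x)-a(x,y)=\phi_0^\sharp(z)+b(y,z)\ge S\phi_0(y).
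$$
On the other hand, (3.2) gives $S\phi_0(y)\le\langle\phi_0-c(\cdot,z),m_y\rangle+b(y,z)$. Thus $m_y$ is concentrated on $I$. By (3.2) and the choice of $x$,
$$
S\phi_1(y)=S\phi_0(y)+\langle\beta,m_y\rangle\le\phi_1(x)-a(x,y).
$$
If $z'$ attains $S\phi_1(y)$, we obtain
$$
\phi_1(x)-a(x,y)\ge\phi_1^\sharp(z')+b(y,z')\ge\phi_1(x)+L(x,y,z')\ge\phi_1(x)-a(x,y).
$$
All these inequalities are equalities. By (A2), $z'=z$, and hence $\phi_1^\sharp(z)-\phi_0^\sharp(z)=\beta(x)$.

The continuous function $\phi_1^\sharp-\phi_0^\sharp$ therefore takes finitely many values. Since $X$ is connected, it is constant. By optimality, (2.5) does not change $\phi_i$ on $E=\operatorname{supp}\nu_0$, so $\phi_1-\phi_0$ is constant too. $\square$

**Theorem 3.4.** *Under (A1) and (A2), the following are equivalent:*

1. *condition (C) holds;*
2. *$\mathcal J$ is convex for all $\nu_0,\nu_1\in\mathcal P_p(X)$;*
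3. *$(\mathcal P)=(\mathcal B)$ for all $\nu_0,\nu_1\in\mathcal P_p(X)$;*
4. *there is $\nu_1\in\mathcal P_p(X)$ of full support such that $(\mathcal P)=(\mathcal B)$ for all finitely supported $\nu_0$.*

*Moreover, under (A1) alone, (C) implies (2), (3) and the existence of a solution to $(\mathcal B)$.*

*Proof.* **(1)$\Leftrightarrow$(2).** Under (C), for all $z_0,z_1$ and $s\in(0,1)$,
$$
S((1-s)\phi_0+s\phi_1)(y)\le(1-s)\sup_x\{\phi_0(x)+L(x,y,z_0)\}+s\sup_x\{\phi_1(x)+L(x,y,z_1)\}.
$$
Minimizing over $z_0,z_1$ and integrating gives (2). For the converse, take $\nu_1=\delta_y$ and $\nu_0$ uniform on $E$, and apply Lemma 3.2.

**(1)$\Rightarrow$(3).** Let $\mathcal K=\Gamma(\nu_0,\nu_1)$ with the weak topology, let $\mathcal M$ be the set of Borel maps $T$ with $\int\omega\circ T\,d\nu_1<\infty$, and put
$$
\Phi(\pi,T)=\int L(x,y,T(y))\,d\pi(x,y).
$$
To check continuity, let $\pi_j\to\pi$. The images of $\pi_j$ under $(x,y)\mapsto(x,y,T(y))$ have three fixed marginals. They are therefore tight, and $L$ is uniformly integrable with respect to them. Any limit has $(x,y)$-marginal $\pi$ and $(y,z)$-marginal $(\mathrm{Id},T)_\#\nu_1$, so it is the image of $\pi$. Thus $\Phi(\pi_j,T)\to\Phi(\pi,T)$.

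Given $T_0,T_1$ and $s$, select $T_s(y)$ in a Borel way by applying (C) to $(y,T_0(y),T_1(y))$. Taking $x=o$ in (C) and using (A1) shows that $T_s\in\mathcal M$. Hence Lemma 3.1 applies.

By Borel selection and (2.3), $\inf_T\Phi(\pi,T)=\int G(y,\pi_y)\,d\nu_1$. By gluing, every coupling of $\nu_0$ and $T_\#\nu_1$ is the image of some $\pi\in\mathcal K$ under $(x,y)\mapsto(x,T(y))$. Therefore
$$
\max_\pi\Phi(\pi,T)=\int b(y,T(y))\,d\nu_1-\mathcal T_c(\nu_0,T_\#\nu_1)\ge(\mathcal P).
$$
So $(\mathcal B)$ is attained and $(\mathcal B)\ge(\mathcal P)$. The reverse inequality is (2.4).

**(3)$\Rightarrow$(4)** holds because $X$ is separable.

**(4)$\Rightarrow$(1).** Fix a finite $E$ and $\psi\in\mathbb R^E$. By Lemma 3.2 it suffices to show $S\psi\le R\psi$. Select in a Borel way $m_y\in\mathcal P(E)$ attaining $R\psi(y)$. Put $m=\int m_y\,d\nu_1(y)$ and $E'=\operatorname{supp}m$.

For $m'\in\mathcal P(E)$, let $V(m')$ be the common value of the three problems with $\nu_0=m'$. By (3.1), and by using the coupling $dm_y\,d\nu_1(y)$,
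$$
V(m')\le\int R\psi\,d\nu_1-\langle\psi,m'\rangle,\qquad\text{with equality for }m'=m. \tag{3.3}
$$

Let $\eta\in\mathbb R^{E'}$ have zero sum. For small $\varepsilon\ge0$, let $\phi_\varepsilon\in\mathbb R^{E'}$ solve $(\mathcal P^*)$ with $\nu_0=m+\varepsilon\eta$, normalized by $\max\phi_\varepsilon=0$. By (A1), $\int S\phi_\varepsilon\,d\nu_1$ is bounded below. Since $V$ is bounded above and the weights of $m+\varepsilon\eta$ stay away from zero, the vectors $\phi_\varepsilon$ are bounded.

The operator $S$ is $1$-Lipschitz for the uniform norm, so every limit point of $\phi_\varepsilon$ as $\varepsilon\to0$ solves $(\mathcal P^*)$ for $m$. By Lemma 3.3, $\phi_0$ is unique and $\phi_\varepsilon\to\phi_0$. Using $\phi_\varepsilon$ as a competitor for $m$, and then (3.3), we get
$$
V(m)-\varepsilon\langle\phi_\varepsilon,\eta\rangle\le V(m+\varepsilon\eta)\le V(m)-\varepsilon\langle\psi,\eta\rangle.
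$$
Hence $\langle\phi_0-\psi,\eta\rangle\ge0$ for all such $\eta$, and $\phi_0-\psi$ is constant on $E'$.

It follows that $\phi:=\psi|_{E'}$ solves $(\mathcal P^*)$ for $m$. By (3.3), $\int S\phi\,d\nu_1=\int R\psi\,d\nu_1$. For almost every $y$, the measure $m_y$ is concentrated on $E'$, so $S\phi(y)\ge R\psi(y)$. By continuity and full support, $S\phi=R\psi$ everywhere.

Finally, take $x\in E$ and $z\in X$, and choose $y$ with $c(x,z)=a(x,y)+b(y,z)$. Then
$$
\phi^\sharp(z)+b(y,z)\ge R\psi(y)\ge\psi(x)+G(y,\delta_x)\ge\psi(x)-a(x,y).
$$
Thus $\phi^\sharp\ge\psi^\sharp$, and so $S\psi\le S\phi=R\psi$. $\square$

Condition (C) is also necessary for uniqueness, and this does not require (A2).

**Proposition 3.5.** *If (C) fails, there are $y\in X$ and a finitely supported $m$ such that $G(y,m)$ is attained at two distinct points. The Dirac masses at these points both solve $(\mathcal P)$ with $\nu_0=m$ and $\nu_1=\delta_y$.*

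*Proof.* For such data $(\mathcal B)=G(y,m)$ and $\mathcal F(\delta_z)=\int L(x,y,z)\,dm(x)$, so the second assertion follows from (2.4).

Suppose that the minimizer $Z(y,m)$ is unique for all $y$ and all finitely supported $m$. By (2.3), it is continuous in $m\in\mathcal P(E)$. Let $m$ attain $R\phi(y)$, let $x\in E$, and put $m_\varepsilon=(1-\varepsilon)m+\varepsilon\delta_x$. Then
$$
R\phi(y)\ge\langle\phi,m_\varepsilon\rangle+G(y,m_\varepsilon)\ge(1-\varepsilon)R\phi(y)+\varepsilon\big[\phi(x)+L(x,y,Z(y,m_\varepsilon))\big].
$$
Rearranging, dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $\phi(x)+L(x,y,Z(y,m))\le R\phi(y)$ for all $x\in E$. Hence $S=R$, and (C) holds by Lemma 3.2. $\square$

**Remark 3.6 (Several negative weights).** Assume (C), and let $\lambda_1,\dots,\lambda_N>0$ have sum one. Then
$$
\inf_\mu\Big\{\mathcal T_b(\nu_1,\mu)-\sum_j\lambda_j\mathcal T_c(\nu_0^j,\mu)\Big\}=\max_{\pi^j\in\Gamma(\nu_0^j,\nu_1)}\int G\Big(y,\sum_j\lambda_j\pi_y^j\Big)d\nu_1(y).
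$$
Averaging the first inequality in (2.4), with the same $\gamma$, gives "$\ge$". Applying Lemma 3.1 as above to $\sum_j\lambda_j\Phi(\pi^j,T)$ gives "$\le$". This extends the formulation with several plans in [9, Section 3.4].

## 4. Relation with cross-curvature

In this section $X$ is a proper geodesic space and the costs are quadratic. Put $\theta=1-1/t$. Given $z_0,z_1,s$ and a point $z_s$, write
$$
\Delta(x)=(1-s)d^2(x,z_0)+s\,d^2(x,z_1)-d^2(x,z_s).
$$
Then (C) takes the following form.

**(C$_\theta$)** For all $y,z_0,z_1,s$ there is $z_s$ such that $\theta\Delta(x)\le\Delta(y)$ for every $x$.

This makes sense for all $\theta\in[0,1]$. Condition (C$_1$) is exactly the definition of nonnegative cross-curvature for $d^2$ in [15, Definition 1.1]. Condition (C$_0$) always holds, with $z_s=y$. We define
$$
\theta_*:=\sup\{\theta\in[0,1]:(\mathrm C_\theta)\text{ holds}\},\qquad t_*:=\frac1{1-\theta_*}\in[1,\infty].
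$$

**Lemma 4.1.** *The supremum $\theta_*$ is attained. If $1<t\le t_*$, the point $z_s$ can be chosen so that, for all $x$,*
$$
L(x,y,z_s)\le(1-s)L(x,y,z_0)+sL(x,y,z_1)-\kappa\,s(1-s)\,d^2(z_0,z_1), \tag{4.1}
$$
*where $\kappa:=\frac1{2(t-1)}\big(\frac1t-\frac1{t_*}\big)$.*

*Proof.* The triangle inequality gives $\Delta(z_s)\ge s(1-s)d^2(z_0,z_1)$. Taking $x=z_s$ in (C$_\theta$) therefore yields
$$
\Delta(y)\ge\theta\,s(1-s)\,d^2(z_0,z_1)\ge0;
$$
for $\theta=1$ this is [15, Lemma 2.27]. In particular $z_s$ stays in a ball independent of $\theta$, and (C$_{\theta_*}$) follows by compactness. With the corresponding $z_s$ and $0<\theta\le\theta_*$,
$$
\Delta(y)-\theta\Delta(x)\ge(1-\theta/\theta_*)\Delta(y)\ge(\theta_*-\theta)\,s(1-s)\,d^2(z_0,z_1).
$$
Dividing by $2(t-1)$ gives (4.1). $\square$

Inequality (4.1) passes to the functions $f=\int L(x,y,\cdot)\,dm(x)$ and $f=\phi^\sharp+b(y,\cdot)$. If $z_0$ minimizes such an $f$, with finite value, letting $s\to0$ gives
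$$
f(z)\ge f(z_0)+\kappa\,d^2(z,z_0)\qquad\text{for all }z. \tag{4.2}
$$
For $t<t_*$ the minimizers defining $G(y,m)$ and $S\phi(y)$ are thus unique. We denote them by $Z(y,m)$ and $T_\phi(y)$.

**Theorem 4.2.** *Let $X$ be a proper geodesic space. Then $t_*=\infty$ if and only if $X$ has nonnegative cross-curvature. Moreover:*

1. *If $t\le t_*$, then for all $\nu_0,\nu_1\in\mathcal P_2(X)$ the functional $\mathcal J$ is convex and $(\mathcal P)=(\mathcal P^*)=(\mathcal B)$, all three values being attained.*
2. *If $t<t_*$, let $T=T_\phi$ for any solution $\phi$ of $(\mathcal P^*)$. Then $\nu_t=T_\#\nu_1$ is the unique solution of $(\mathcal P)$, and*
$$
\mathcal F(\mu)\ge\mathcal F(\nu_t)+\kappa\,W_2^2(\mu,\nu_t)\qquad\text{for all }\mu.
$$
*The solutions of $(\mathcal P^*)$ are the Kantorovich potentials for $(\nu_0,\nu_t)$. A coupling $\pi$ solves $(\mathcal B)$ if and only if $Z(y,\pi_y)=T(y)$ for $\nu_1$-almost every $y$ and the image of $\pi$ under $(x,y)\mapsto(x,T(y))$ is an optimal plan.*
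3. *If $t>t_*$, then $(\mathcal P)$ has several solutions for some finitely supported data. If in addition $X$ is non-branching, then for every $\nu_1\in\mathcal P_2(X)$ of full support there is a finitely supported $\nu_0$ with $(\mathcal B)<(\mathcal P)$.*

*Proof.* By Lemma 4.1, (C$_1$) holds exactly when $t_*=\infty$, and (C) holds exactly when $t\le t_*$. Points (1) and (3) now follow from Sections 2 and 3.

For (2), Proposition 2.2 shows that $\nu_t$ is a solution and that, for every coupling $\pi$,
$$
\int G(y,\pi_y)\,d\nu_1\le\int L(x,y,T(y))\,d\pi\le\int b(y,T(y))\,d\nu_1-\mathcal T_c(\nu_0,\nu_t)=(\mathcal P).
$$
The two equality cases are the stated conditions on $\pi$. If $\pi$ solves $(\mathcal B)$, then (2.4) and (4.2) give
$$
\mathcal F(\mu)\ge(\mathcal B)+\kappa\int d^2(z,T(y))\,d\gamma(y,z)\ge(\mathcal P)+\kappa\,W_2^2(\mu,\nu_t).
$$
This proves uniqueness. The description of the dual solutions then follows from Proposition 2.2. $\square$

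Uniqueness at $t=t_*$ is not asserted. Spaces with $t_*=\infty$ include spheres, their products, and the Bures–Wasserstein space [15, Section 4].

**Remark 4.3 (The Euclidean case).** In $\mathbb R^n$, straight segments give (C$_1$). We have $Z(y,m)=ty-(t-1)\int x\,dm$ and
$$
G(y,m)=-\frac{|Z(y,m)|^2}{2t(t-1)}+\frac{|y|^2}{2(t-1)}-\int\frac{|x|^2}{2t}\,dm,
$$
so $(\mathcal P)=(\mathcal B)$ is the identity of [8, Theorem 3.3].

Write $\phi=|\cdot|^2/2-u$. By (2.5), we may assume that $tu-(t-1)|\cdot|^2/2$ is convex and lower semicontinuous. Then $z=ty-(t-1)\nabla u^*(y)$ is a subgradient of this function at $\nabla u^*(y)$. Testing $S\phi(y)$ with $z$ and using (2.1) gives $S\phi=u^*-|\cdot|^2/2$. Thus $(\mathcal P)=(\mathcal P^*)$ is the identity of [8, Theorem 2.6].

## 5. Closed Riemannian manifolds

Let $X=M$ be a smooth, closed, connected Riemannian manifold with diameter $D>0$ and sectional curvatures in $[-k^2,K^2]$, where $k,K>0$. Put $q=d^2/2$ and $H=kD\coth(kD)$. Let
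$$
\mathcal D=\{(z,v)\in TM:\ d(z,\exp_zv)=|v|\}.
$$
This set is compact, and its fiber $\mathcal D_z$ is the closure of the tangent injectivity domain at $z$.

Each function $q(x,\cdot)$ is $D$-Lipschitz. By Hessian comparison, its second derivative along any unit speed geodesic is at most $H$ in the sense of distributions. With the first variation formula, this gives
$$
q(\exp_zv,\exp_z\xi)\le\tfrac12|v|^2-\langle v,\xi\rangle+\tfrac H2|\xi|^2\qquad(v\in\mathcal D_z,\ \xi\in T_zM). \tag{5.1}
$$

A finite function $f$ is *$q$-concave* if it is an infimum of functions $q(x,\cdot)+\text{const}$. For such an $f$ define
$$
\Sigma=\{(z,v)\in TM:\ f(w)\le f(z)+q(\exp_zv,w)-\tfrac12|v|^2\ \text{ for all }w\}.
$$
We need the following standard fact.

**Lemma 5.1.** *The set $\Sigma$ is a compact subset of $\mathcal D$ with nonempty fibers $\Sigma_z$. If $f(\exp_z\xi)\le f(z)-\langle u,\xi\rangle+o(|\xi|)$, then $u\in\operatorname{conv}\Sigma_z$.*

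*Proof.* The set $\Sigma$ is closed, and taking $w=z$ shows $\Sigma\subset\mathcal D$. A limit point $x$ of a minimizing sequence for $f(z)$ satisfies $f-f(z)\le q(x,\cdot)-q(x,z)$, so $\Sigma_z\ne\emptyset$.

Fix $\xi$, let $z_\varepsilon=\exp_z(\varepsilon\xi)$, and choose $v_\varepsilon\in\Sigma_{z_\varepsilon}$. By (5.1), $f(z)\le f(z_\varepsilon)+\varepsilon\langle v_\varepsilon,\dot z_\varepsilon\rangle+O(\varepsilon^2)$. A limit point $v\in\Sigma_z$ of $v_\varepsilon$ as $\varepsilon\downarrow0$ then satisfies $\langle u,\xi\rangle\le\langle v,\xi\rangle$. We conclude by separation. $\square$

### 5.1. The critical time and the extrapolation map

The next lemma is the Riemannian form of the barycentric formula for $Z$ in Remark 4.3.

**Lemma 5.2.** *Let $0<\theta\le\theta_*$, and let $\sigma$ be a probability measure on $\mathcal D_z$ with mean $\bar v$. Then, for all $w\in M$,*
$$
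q(\exp_z(\theta\bar v),w)-\tfrac12|\theta\bar v|^2\ \ge\ \theta\int\big[q(\exp_zv,w)-\tfrac12|v|^2\big]\,d\sigma(v). \tag{5.2}
$$
*In particular, $\theta_*\operatorname{conv}\mathcal D_z\subset\mathcal D_z$.*

*Proof.* By approximation we may assume that $\theta<\theta_*$ and that $\sigma$ is absolutely continuous. Put $m=(\exp_z)_\#\sigma$ and $g=\int q(x,\cdot)\,dm(x)$. Cut loci have zero volume, so $g$ is differentiable everywhere by dominated convergence, and $\nabla g(z)=-\bar v$.

For each $y$, the point $Z(y,m)$ is the unique minimizer of $q(y,\cdot)-\theta g$. It is therefore continuous in $y$. Let $w=Z(y,m)$ and write $y=\exp_wu$ with $u\in\mathcal D_w$. Minimality and (5.1) force $u=-\theta\nabla g(w)$, so $Z(\cdot,m)$ is injective.

By invariance of domain, a continuous injection of $M$ into itself is onto. Hence $z=Z(y,m)$ for some $y$. By the preceding paragraph, $y=\exp_z(\theta\bar v)$ and $\theta\bar v\in\mathcal D_z$. Minimality of $z$ is now (5.2). The last assertion is the case $w=z$. $\square$

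**Theorem 5.3.** *The critical time of $M$ satisfies (1.2), so $t_*>1$. Moreover, let $t<t_*$ and let $\phi$ solve $(\mathcal P^*)$ for arbitrary data. Then $S\phi\in C^{1,1}(M)$, and*
$$
T_\phi(y)=\exp_y\big(-(t-1)\nabla S\phi(y)\big)
$$
*is Lipschitz with a constant depending only on $M$ and $t$.*

*Proof.* Let $\theta>0$ be smaller than the right-hand side of (1.2), and put $r=\theta D$. Then $\theta<1$, $r<\pi/(2K)$ and
$$
Kr\cot(Kr)>\theta H. \tag{5.3}
$$
By Proposition 3.5, it suffices to show that $F=q(y,\cdot)-\theta g$ has a unique minimizer whenever $g=\int q(x,\cdot)\,dm(x)$.

Since $g$ is $D$-Lipschitz, moving a minimizer towards $y$ shows that it lies within distance $r$ of $y$. Suppose that there are two minimizers $\exp_yu_0\neq\exp_yu_1$, with $u_i\in\mathcal D_y$ and $|u_i|\le r$.

On $U=\{|u|<\pi/(2K)\}\subset T_yM$, the map $\exp_y$ is a local diffeomorphism. Give $U$ the pullback metric. By the Gauss lemma and Jacobi field comparison, the Hessian of $|u|^2/2$ is at least $K|u|\cot(K|u|)$, and the radial retraction of $U$ onto $\{|u|\le r\}$ does not increase lengths. A shortest path from $u_0$ to $u_1$ within this compact ball is thus a geodesic of $U$, and it projects to a geodesic of $M$.

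Along this path, $|u|^2/2-\theta g(\exp_yu)$ is strictly convex by (5.3). But this function equals $\min F$ at both ends, and it is everywhere at least $F(\exp_yu)\ge\min F$. This contradiction proves (1.2).

Now let $t<t_*$, $\theta=1-1/t$ and $z=T_\phi(y)$. The point $z$ minimizes $q(y,\cdot)-\theta f$, where $f=-t\phi^\sharp$ is $q$-concave. Write $y=\exp_zu$ with $u\in\mathcal D_z$. By (5.1) and Lemmas 5.1 and 5.2,
$$
u\in\theta\operatorname{conv}\mathcal D_z\subset(\theta/\theta_*)\mathcal D_z.
$$
Thus $(y,z)$ belongs to the compact set $\{(\exp_w(\theta v/\theta_*),w):(w,v)\in\mathcal D\}$. Since $\theta<\theta_*$, this set avoids the cut locus, and $b$ is smooth on a neighborhood of it.

For $z'=T_\phi(y')$, adding two copies of (4.2) gives
$$
2\kappa\,d^2(z,z')\le b(y,z')+b(y',z)-b(y,z)-b(y',z').
$$
The right-hand side is at most $2D\,d(y,y')/(t-1)$, so the maps $T_\phi$ have a common modulus of continuity. When $d(y,y')$ is below a threshold depending only on $M$ and $t$, smoothness of $b$ improves this bound to $C\,d(y,y')\,d(z,z')$. Hence $T_\phi$ is locally Lipschitz with a uniform constant, and therefore globally Lipschitz. Finally,
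$$
b(y',z')-b(y,z')\le S\phi(y')-S\phi(y)\le b(y',z)-b(y,z).
$$
It follows that $\nabla S\phi(y)=\nabla_yb(y,z)=-\exp_y^{-1}(z)/(t-1)$, which is Lipschitz in $y$. $\square$

### 5.2. Strongly convex Brenier potentials

Put $\phi^\circ(y)=\sup_x\{\phi(x)-q(x,y)\}$. Under the change of variable in Remark 4.3, the dual problem of [8] becomes, up to a constant,
$$
\inf\Big\{\int\phi^\circ\,d\nu_1-\int\phi\,d\nu_0\ :\ t\phi\text{ is }q\text{-concave}\Big\}. \tag{$\mathcal P^\circ$}
$$
We say that $M$ has *Loeper's property* if, for all $x,w\in M$, all $v_1,\dots,v_N\in\mathcal D_x$ and all $\bar v\in\operatorname{conv}\{v_i\}$,
$$
q(\exp_x\bar v,w)-\tfrac12|\bar v|^2\ge\min_i\big\{q(\exp_xv_i,w)-\tfrac12|v_i|^2\big\}. \tag{5.4}
$$

**Theorem 5.4.** *Fix any $t>1$. Then $(\mathcal P)=(\mathcal P^\circ)$ for all $\nu_0,\nu_1$ if and only if $M$ has Loeper's property.*

*Proof.* Let $f=t\phi$ be $q$-concave, with associated set $\Sigma$. For $0<s<1$ define $e_s:\Sigma\to M$ by $e_s(x,v)=\exp_x(sv)$. We begin with two observations.

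(a) *If $y=e_s(x,v)$, then $x$ is the only maximizer of $f-q(\cdot,y)/s$. In particular, $e_s$ is injective.*

Indeed, with $z=\exp_xv$,
$$
f(w)-f(x)\le q(w,z)-q(x,z)\le\frac{q(w,y)}s+\frac{q(y,z)}{1-s}-q(x,z)=\frac{q(w,y)-q(x,y)}s .
$$
Equality in the second inequality forces $w=x$, by non-branching. So $y$ determines $x$. It also determines $v$, because $sv$ lies in the injectivity domain.

(b) *We have $S\phi(y)\ge\phi^\circ(y)$, with equality if and only if $y\in e_{1/t}(\Sigma)$.*

For all $x$ and $z$,
$$
\phi^\sharp(z)+b(y,z)\ge\phi(x)+L(x,y,z)\ge\phi(x)-q(x,y).
$$
Both inequalities are equalities exactly when $z=\exp_xv$ and $y=\exp_x(v/t)$ for some $v\in\Sigma_x$. Since $S\phi(y)$ and $\phi^\circ(y)$ are attained, (b) follows.

*Sufficiency.* Under (5.4), the fibers of $\Sigma$ are convex. Given $y$, let $x$ attain $\phi^\circ(y)$, and write $y=\exp_xu$ with $u\in\mathcal D_x$. By (5.1) and Lemma 5.1, $tu\in\operatorname{conv}\Sigma_x=\Sigma_x$. Hence $S\phi=\phi^\circ$ by (b). By (2.5), problem $(\mathcal P^*)$ can be restricted to the competitors of $(\mathcal P^\circ)$, so their values agree.

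*Necessity.* Fix $x_0$, vectors $v_i\in\mathcal D_{x_0}$ and $\bar v\in\operatorname{conv}\{v_i\}$. Set
$$
f=t\phi=\min_i\{q(\exp_{x_0}v_i,\cdot)-\tfrac12|v_i|^2\}.
$$
Then $f(x_0)=0$, and we must show that $(x_0,\bar v)\in\Sigma$.

Let $\nu_1$ be the normalized volume, let $\chi(y)$ be a Borel selection of points attaining $\phi^\circ(y)$, and put $\nu_0=\chi_\#\nu_1$. Choose a solution $\psi$ of $(\mathcal P^*)$ such that $t\psi$ is $q$-concave. Testing $(\mathcal P^\circ)$ with $\phi$ gives
$$
\mathcal J(\psi)=(\mathcal P^\circ)\le-\int q(\chi(y),y)\,d\nu_1(y).
$$
On the other hand, $S\psi(y)\ge\psi^\circ(y)\ge\psi(\chi(y))-q(\chi(y),y)$. Both inequalities are therefore equalities almost everywhere. In particular $S\psi=\psi^\circ$ everywhere.

For almost every $y$, both $\phi^\circ+q(\chi(y),\cdot)$ and $\psi^\circ+q(\chi(y),\cdot)$ are minimal at $y$. By (5.1), the Lipschitz functions $\phi^\circ$ and $\psi^\circ$ have the same gradient almost everywhere, so they differ by a constant. Since $c(x,z)=\min_y\{q(x,y)+b(y,z)\}$, both $\phi$ and $\psi$ are $q$-concave. Hence $\phi=\inf_y\{\phi^\circ(y)+q(\cdot,y)\}$, and likewise for $\psi$. We conclude that $\phi-\psi$ is constant and $S\phi=\phi^\circ$.

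By (a) and (b), $e_{1/t}:\Sigma\to M$ is a homeomorphism. Each $e_s\circ e_{1/t}^{-1}$ is then a continuous injection of $M$ into itself, so every $e_s$ is onto.

Write $y=\exp_{x_0}(s\bar v)$ as $e_s(x,v)$ with $(x,v)\in\Sigma$. Both $x$ and $x_0$ lie in the closed ball of radius $sD$ around $y$. Take $s$ so small that $sD$ is below the injectivity radius, this ball is convex, the Hessian of $q(\cdot,y)$ is at least $1/2$ on it, and $s<1/(2H)$. With $\xi=\exp_{x_0}^{-1}x$, averaging (5.1) over the $v_i$ and using the Hessian bound gives
$$
f(x)\le-\langle\bar v,\xi\rangle+\tfrac H2|\xi|^2,\qquad\frac{q(x,y)-q(x_0,y)}s\ge-\langle\bar v,\xi\rangle+\frac{|\xi|^2}{4s}.
$$
By (a), this forces $\xi=0$. Therefore $(x_0,\bar v)=(x,v)\in\Sigma$. $\square$

**Remark 5.5 (The two formulations separate).** Loeper's property implies nonnegative sectional curvature [16]. If $M$ has a negative sectional curvature somewhere, then for every $t>1$ the formulation $(\mathcal P^\circ)$ fails for some data. The formulations $(\mathcal P^*)$ and $(\mathcal B)$ nevertheless remain exact convex problems for $t\le t_*$.

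## 6. Particular cases

### 6.1. Hyperbolic manifolds

If $M$ is closed, of dimension at least two and of constant curvature $-1$, then
$$
\frac{\tanh D}{D}\le1-\frac1{t_*}\le\frac{\tanh(D/2)}{D/2}.
$$
The lower bound is (1.2) with $k=1$ and $K\to0$. For the upper bound, let $z$ be the midpoint of a minimizing geodesic of length $D$, with endpoints $\exp_z(\pm v)$. Apply (5.2) with $\theta=\theta_*$, $\sigma=(\delta_v+\delta_{-v})/2$ and $w=\exp_z(\varepsilon\xi)$, where $\xi\perp v$ is a unit vector. The terms of order $\varepsilon^2$ give $1\ge\theta_*(D/2)\coth(D/2)$.

The hyperbolic space $\mathbb H^n$, $n\ge2$, has $t_*=1$. Indeed, given $\theta\in(0,1)$, let $m$ be uniform on the two points $\exp_y(\pm v)$, with $\theta|v|\coth|v|>1$. The same expansion shows that $y$ does not attain $G(y,m)$. The point reflection at $y$ then produces two distinct minimizers, so $\theta\ge\theta_*$.

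### 6.2. Convex costs on $\mathbb R^n$

Let $h\ge0$ be either $|\cdot|^p$ with $p>1$, or a $C^2$ function whose Hessian lies between two positive multiples of the identity. The extrapolation problem for the Lagrangian $h$ has
$$
a(x,y)=h(y-x),\qquad b(y,z)=(t-1)\,h\Big(\frac{z-y}{t-1}\Big),\qquad c(x,z)=t\,h\Big(\frac{z-x}t\Big).
$$
Strict convexity gives (A2). In the first case, (A1) follows from $(t-1)^{1-p}>t^{1-p}$. In the second it holds with $p=2$, because $L+a$ dominates a positive multiple of $|z-ty+(t-1)x|^2$.

Suppose that $z_s$ satisfies (C), and put $\bar z=(1-s)z_0+sz_1$. By convexity of $c(x,\cdot)$,
$$
\Big\langle\nabla h\Big(\frac{z_s-x}t\Big),\bar z-z_s\Big\rangle\le(1-s)b(y,z_0)+s\,b(y,z_1)-b(y,z_s)\qquad\text{for all }x.
$$
Since $\nabla h$ is onto, $z_s=\bar z$. Thus (C) is equivalent to convexity of every function $L(x,y,\cdot)$. In the $C^2$ case, Theorem 3.4 becomes
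$$
(\mathcal P)=(\mathcal B)\text{ for all data}\iff D^2h(u)\succeq\Big(1-\frac1t\Big)D^2h(v)\quad\text{for all }u,v\in\mathbb R^n.
$$
This holds for all $t>1$ if and only if $h$ is a quadratic polynomial.

For $h=|\cdot|^p$ with $p\ne2$, the same inequality is necessary for $u,v\ne0$, and it fails by homogeneity. So for extrapolation with respect to $W_p$, $p\neq2$, and every $t>1$, there are data with a gap and data with several solutions, even on the real line.
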